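# f-DISSIMILARITY OF COUPLED SAMPLES: THE LEAST POSSIBLE BIAS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $n\ge 2$, and let $f$ be a real-valued continuous convex function on $S_n=[0,\infty)^n$ which is homogeneous of degree one. For probability measures $P=(P_1,\dots,P_n)$ with densities $p=(p_1,\dots,p_n)$, Györfi and Nemetz [8] studied the $f$-dissimilarity

$$D_f(P)=\int f(p(x))\,\mu(dx). \tag{1}$$

Bayes payoffs, the asymptotic success probability of the nearest neighbor rule [7], the negative of Matusita's affinity [14] and the mutual information are all of this form.

By Theorem 6 of [8], finite partitions approximate $D_f$ from below. Sampling is the other obvious way of passing to finitely supported measures, and with independent observations it can fail completely. Independent samples from nonatomic measures have no point in common, so their empirical measures have the largest possible dissimilarity for every sample size. For the variational distance, however, a single maximally coupled pair of observations gives exactly the right mean. We ask how far coupling can reduce the bias for a general $f$ and a given sample size.

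DEFINITION 1. Let $P_1,\dots,P_n$ be given on a standard Borel space. A *coupled sample of size $N$* is a random array $\xi=(\xi_{it})$, $1\le i\le n$, $1\le t\le N$, with arbitrary joint distribution, in which each $\xi_{it}$ has distribution $P_i$. Let $\hat P_i$ be the empirical measure of the $i$th row. Put

$$b_N(f,P)=\inf_\xi E\,D_f(\hat P_1,\dots,\hat P_n)-D_f(P),\qquad B_N(f)=\sup_P b_N(f,P), \tag{2}$$

where the supremum extends over all such spaces and all $P$.

The coupling may depend on $P$, so this is a problem of simulation rather than of estimation. Suppose that the array is published, and that an observation from $P_i$ is produced by picking an entry of row $i$ with a private $N$-sided die. Seeing both the array and the entry is an experiment with dissimilarity $E\,D_f(\hat P)$. Thus $b_N$ measures how much more must be revealed about $i$ when only $\log_2 N$ random bits are kept private.

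The earlier work known to us concerns $N=1$. The maximal coupling of several measures gives $B_1(f)=0$ for $f=-\min s_i$, see Makur and Singh [12]. For $f=\max s_i$ they give a sufficient condition for $b_1=0$ and compute $b_1$ when $n=3$; see also [15]. Angel and Spinka [3] attain all pairwise variational distances within a factor two. For the mutual information $I$, Braverman and Garg [5] and Li and El Gamal [10] obtained the bound $b_1\le\log(1+I)+O(1)$, and showed that the logarithm is needed.

Here we treat all $N$. We first show that $B_N(f)\to0$ for every $f$, and that the worst case occurs on a space of $n$ points (Theorem 1, Corollary 1). The speed depends strongly on $f$.

(a) For Bayes payoffs with values in $[0,1]$ we have $B_N\le n/(4N)$. Over this class the bound is asymptotically exact as $n\to\infty$ and $N/n\to\infty$ (Theorem 2).

(b) If $f$ is twice continuously differentiable with positive definite Hessian on the closed simplex, as for the nearest neighbor rule with positive priors, the exact order is $N^{-4/3}$ (Theorem 3).

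(c) For Matusita's affinity, $B_N$ lies between $\frac13N^{-1/n}$ and $2N^{-1/n}$. For $n=2$ it equals $\sqrt{N+1}-\sqrt N$ (Theorem 4).

(d) For the mutual information, $b_N\le\log(1+I/\log(eN))+O(1)$. With equal priors, $B_N=\log(1+\log n/\log(eN))+O(1)$ (Theorem 5).

Finally we determine, for every $f$, the sample sizes at which the bias can always be removed. If there are any, they are the multiples of one integer (Theorem 6). Unless $B_N$ vanishes identically, it is not $o(N^{-2})$ (Theorem 7). For the probability of correct decision among $n$ equally likely hypotheses, the integer is $1,2,6,60$ for $n=2,3,4,5$, and its logarithm is $n^{(1/2+o(1))n}$ (Theorem 8).

## 2. f-dissimilarity and rounding

We write $|s|=\sum s_i$, $\|s\|=\sum|s_i|$, $\mathbf 1=(1,\dots,1)$ and $\Delta=\{s\in S_n:|s|=1\}$. The unit vectors are $e_i$, and logarithms are natural. Being convex and homogeneous, $f$ is subadditive.

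The bias is never negative. Indeed, for a finite partition $\mathcal A$, subadditivity and Jensen's inequality give

$$E\,D_f(\hat P)\ge E\sum_{A\in\mathcal A}f(\hat P(A))\ge\sum_{A\in\mathcal A}f(P(A)),$$

and the supremum of the last sum is $D_f(P)$ by [8, Theorem 6].

On a space of $n$ points, $P$ is a system $u=(u_1,\dots,u_n)$ of vectors of $S_n$ with sum $\mathbf 1$, where $u_{xi}=P_i\{x\}$. These systems form a polytope $U$, and the dissimilarity is $F(u)=\sum_xf(u_x)$. Shorter systems are completed by zero vectors. Let $U_N$ be the finite set of those $u\in U$ whose coordinates are multiples of $1/N$.

DEFINITION 2. A *rounding* of $u\in U$ is a random element $V$ of $U_N$ with $EV=u$. Its *bias* is $EF(V)-F(u)$. The minimum of $EF(V)$ over all roundings of $u$ is denoted by $F_N(u)$.

Systematic sampling [11] always supplies a rounding. Let $\omega_1,\dots,\omega_n$ be independent and uniform on $[0,1)$, and put

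$$NV_{xi}=\Big\lfloor \omega_i+N\sum_{y\le x}u_{yi}\Big\rfloor-\Big\lfloor \omega_i+N\sum_{y<x}u_{yi}\Big\rfloor .$$

Then $NV_{xi}$ is $\lfloor Nu_{xi}\rfloor$ or $\lceil Nu_{xi}\rceil$. We call this the *simple rounding*. The function $F_N$ is the convex envelope of finitely many values, so it is polyhedral and continuous on $U$.

THEOREM 1. *For every $f$ and $N$,*

$$B_N(f)=\max_{u\in U}\,[F_N(u)-F(u)]. \tag{3}$$

PROOF. Denote the maximum by $\beta$. On a space of $n$ points the empirical measures of a coupled sample form a rounding. Hence $B_N(f)\ge\beta$.

Now let $P$ be arbitrary and $\varepsilon>0$. Triangulate $\Delta$ so finely that $f$ oscillates by at most $\varepsilon$ on each cell, and let $r_1,\dots,r_k$ be the vertices. Barycentric coordinates give measurable functions $z_j\ge0$ with

$$p(x)=\sum_jz_j(x)r_j,\qquad \sum_jz_j(x)f(r_j)\le f(p(x))+\varepsilon|p(x)|. \tag{4}$$

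Put $\bar z_j=\int z_j\,d\mu$, and discard the indices with $\bar z_j=0$. The vector $\bar z$ belongs to the polytope

$$\Big\{z\ge0:\ \sum_jz_jr_j=\mathbf 1\Big\}, \tag{5}$$

so it is the mean of a random vertex $\zeta$. As usual for moment sets [18], the vectors $r_j$ with $\zeta_j>0$ are linearly independent. There are thus at most $n$ nonzero vectors $\zeta_jr_j$, and they form an element of $U$.

Given $\zeta$, let $(V_j)$ be an optimal rounding of this element, with $V_j=0$ when $\zeta_j=0$. Then

$$EV_j=\bar z_jr_j,\qquad E\sum_jf(V_j)\le\sum_j\bar z_jf(r_j)+\beta\le D_f(P)+n\varepsilon+\beta .$$

Independently, draw points $\eta_j$ with densities $z_j/\bar z_j$. Fill row $i$ with $NV_{ji}$ copies of $\eta_j$ for each $j$, in uniformly random order. Every entry of this row has density $\sum_j(EV_{ji})z_j/\bar z_j=p_i$. By subadditivity, $D_f(\hat P)\le\sum_jf(V_j)$. Hence $b_N(f,P)\le\beta+n\varepsilon$. ∎

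The simple rounding now gives an approximation of $D_f$ from above, which is uniform in the measures and in the space.

COROLLARY 1. *Let $\omega_f$ be the modulus of continuity of $f$ on $[0,1]^n$ for the maximum norm. Then $B_N(f)\le n\,\omega_f(1/N)$. In particular, $B_N(f)\to0$.*

Let $\mathcal D_n$ be the class of functions $f(s)=\sup_a\sum_i\pi_iw(a,i)s_i$, where $\pi$ is a prior distribution and $0\le w\le1$. For such an $f$, $D_f(P)$ is the Bayes payoff.

THEOREM 2. *Every $f\in\mathcal D_n$ satisfies $B_N(f)\le n/(4N)$. If $N\ge n$, there is an $f\in\mathcal D_n$ with*

$$B_N(f)\ge\frac{n-1}{4N}\cdot\frac{2N-2n}{2N+n}. \tag{6}$$

PROOF. We have $f(t)-f(s)\le\sum_i\pi_i(t_i-s_i)^+$. For the simple rounding, $E(V_{xi}-u_{xi})^+=\theta(1-\theta)/N\le1/(4N)$, where $\theta$ is the fractional part of $Nu_{xi}$. Summing over the $n$ points gives the upper bound.

For (6), put $h=1/(2N)$ and

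$$f_0(s)=\frac1n\sum_j\max(s_j,h|s|)=\max_{A\subset\{1,\dots,n\}}\frac1n\sum_i\big[1_A(i)+h(n-\#A)\big]s_i .$$

Then $f=f_0/(1+nh)$ belongs to $\mathcal D_n$. Let $u_{xj}=h$ for $j\ne x$ and $u_{xx}=1-(n-1)h$. All coordinates of $u_x$ are at least $h=h|u_x|$. Therefore the $f_0$-bias of a rounding $V$ equals

$$\frac1n\sum_{x,j}E\big(h|V_x|-V_{xj}\big)^+ .$$

For $j\ne x$ we have $\Pr(V_{xj}>0)\le Nh=\frac12$. The corresponding expectation is thus at least

$$h\,E[V_{xx};\,V_{xj}=0]\ge h\big(u_{xx}-\tfrac12\big)\ge h\big(\tfrac12-nh\big).$$

There are $n(n-1)$ such terms, and (6) follows. ∎

## 3. f-dissimilarity and smoothness

For a smooth $f$ and a fixed $u$, the simple rounding has bias $O(N^{-2})$. This order is not uniform in $u$. The obstacle is a point whose probability is about $N^{-2/3}$.

THEOREM 3. *Suppose that the restriction of $f$ to $\Delta$ extends to a $C^2$ function on a neighborhood of $\Delta$ in the hyperplane $|s|=1$, with positive definite Hessian on $\Delta$. Then there are constants $c,C>0$, depending on $f$, such that for all $N$*

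$$cN^{-4/3}\le B_N(f)\le CN^{-4/3}. \tag{7}$$

PROOF. For $r\in\Delta$ and $v\in S_n$ put

$$d(v,r)=\big\|v-|v|r\big\|^2/|v|,\qquad d(0,r)=0 .$$

Let $\ell_r$ be the linear function on $\mathbb R^n$ whose restriction to $\Delta$ is tangent to $f$ at $r$. By Taylor's formula and homogeneity, $f(v)-\ell_r(v)$ lies between two positive constant multiples of $d(v,r)$. With $r_x=u_x/|u_x|$, a rounding of $u$ has $E\ell_{r_x}(V_x)=f(u_x)$. Up to constant factors, its bias is therefore

$$\sum_{x:\,u_x\ne0}E\,d(V_x,r_x). \tag{8}$$

If $w$ is a positive multiple of $r$, then

$$d(v,r)\le8\|v-w\|^2/|w|. \tag{9}$$

For $|v|\ge|w|/2$ this follows from $\|v-|v|r\|\le2\|v-w\|$. For $|v|<|w|/2$ the left side is at most $4|v|$, while the right side exceeds $2|w|$.

*Upper bound.* Put $\tau=n^{-2}N^{-2/3}$. Call $x$ small if $0<|u_x|<\tau$, and large if $|u_x|\ge\tau$. We first replace the small points by heavier ones which are present less often.

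For small $x$, let $W_x=\tau r_x$ with probability $|u_x|/\tau$, and $W_x=0$ otherwise. For each $i$ choose a point $x(i)$ with $u_{x(i),i}\ge1/n$; it is large. Put

$$W_{x(i),i}=u_{x(i),i}-\sum_{y\ \mathrm{small}}(W_{yi}-u_{yi}),$$

and leave all other coordinates unchanged. The corrections at the large points have total absolute value at most $n\tau\le1/n$. Hence $W\in U$ and $EW=u$.

Given $W$, let $V$ be its simple rounding. Then $\|V_x-W_x\|\le n/N$, and $V_x=0$ whenever $W_x=0$. For small $x$, (9) gives $d(V_x,r_x)\le8n^2/(N^2\tau)$. For large $x$, we have $W_x\ne u_x$ only if $|u_x|\ge1/n$. So (9), with $w=u_x$, gives

$$d(V_x,r_x)\le\frac{16n^2}{N^2\tau}+16n^3\tau^2 .$$

Thus (8) is $O(N^{-4/3})$, uniformly in $u$.

*Lower bound.* Now put $\tau=N^{-2/3}$ and take the two vectors

$$u_1=\big(\tau,\tfrac1{2N},0,\dots,0\big),\qquad u_2=\mathbf 1-u_1 .$$

Note that $1/(2N)\le\tau/2$. Every rounding has $V_1=(a,b,0,\dots,0)$ and $V_2=\mathbf 1-V_1$, with $\Pr(b=0)\ge\frac12$. Suppose that $b=0$. If $a\ge\tau/4$, then

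$$d(V_1,r_1)=a\|e_1-r_1\|^2\ge\frac\tau4\Big(\frac2{3N\tau}\Big)^2=\frac{\tau^2}9 .$$

If $a<\tau/4$, consider the second coordinate minus the first. For $V_2$ this difference equals $a$. For $|V_2|r_2$ it is at least $\tau/2$, because $|V_2|\ge|u_2|$. Hence $d(V_2,r_2)\ge\tau^2/(16n)$. So (8) is at least $\tau^2/(32n)$. ∎

*Remark 1.* The nearest neighbor rule with positive priors $\pi_i$ has $f(s)=\sum y_i^2/|y|$, where $y_i=\pi_is_i$. The Hessian of this function vanishes only in the radial direction, so Theorem 3 applies.

## 4. Affinity and information

The functions of this section are singular on the boundary of $\Delta$. Matusita's affinity corresponds to $f=-\rho$, where $\rho(s)=(s_1\cdots s_n)^{1/n}$.

THEOREM 4. *Let $\beta$ be the positive root of $\beta^n+nN^{1-1/n}\beta^{n-1}=1$. Then*

$$(n+1)^{-1/(n-1)}N^{-1/n}\le\beta\le B_N(-\rho)\le n(n-1)^{-1+1/n}N^{-1/n}. \tag{10}$$

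*For $n=2$ and every $N$,*

$$B_N(-\rho)=\beta=\sqrt{N+1}-\sqrt N. \tag{11}$$

The two constants in (10) lie in $[\frac13,2]$ and tend to $1$ as $n\to\infty$. A prescribed bias $\varepsilon<1$ therefore requires a sample size exponential in $n$, whereas for Bayes payoffs a linear size suffices.

PROOF. Since $\beta<1$, we have $1\le(n+1)N^{1-1/n}\beta^{n-1}$. This is the first inequality.

For the second, put $\delta=1/(n-1+\beta^n)$, and let $u_{xx}=\beta^n\delta$ and $u_{xi}=\delta$ for $i\ne x$. Every rounding satisfies $\rho(V_x)\le V_{xx}^{1/n}\le N^{1-1/n}V_{xx}$. Its bias is therefore at least

$$n\beta\delta-nN^{1-1/n}\beta^n\delta=\beta\delta\,(n-1+\beta^n)=\beta .$$

For the third, use the simple rounding of an arbitrary $u$. Points with $\rho(u_x)=0$ contribute nothing. For any other point put $t=N\min_iu_{xi}$. Then $V_x\ge(1-1/t)^+u_x$ in every coordinate, and so

$$\rho(u_x)-\rho(V_x)\le\rho(u_x)\min(1,1/t)\le\rho(u_x)\,t^{-1/n}\le N^{-1/n}\Big(\frac{|u_x|}{n-1}\Big)^{1-1/n}.$$

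The last step is the inequality of the means for the $n-1$ largest coordinates. Sum over $x$, using concavity and $\sum_x|u_x|=n$. This proves (10).

Let $n=2$. Write $u_1=(1-a,b)$ and $u_2=(a,1-b)$. By symmetry we may assume that $\sigma=a+b\le1$ and $a\le b$.

Suppose first that $\sigma\le1/N$. Round $(a,b)$ to $(1/N,0)$, $(0,1/N)$ or $(0,0)$, with probabilities $Na$, $Nb$ and $1-N\sigma$. The mean affinity is then $\sqrt N\sigma$. By two applications of the Cauchy–Schwarz inequality, the bias is at most

$$\sqrt{\sigma(2-\sigma)}-\sqrt N\sigma=\sqrt{1-(1-\sigma)^2}+\sqrt N(1-\sigma)-\sqrt N\le\sqrt{N+1}-\sqrt N .$$

Suppose next that $\sigma>1/N$. Then $N\ge2$, and so $N\beta>0.449\sqrt N$. Let $\varphi$ interpolate $\sqrt t$ linearly between the integers, and put $g(t)=\sqrt t-\varphi(t)$. The maximum of $g$ on $[k,k+1]$ is $(\sqrt{k+1}-\sqrt k)^3/4$. Thus $g\le\frac14$ everywhere, and $g\le0.02$ on $[1,\infty)$. Put

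$$\Lambda(s,t)=\sqrt{st}-\varphi(s)\varphi(t)\le\sqrt t\,g(s)+\sqrt s\,g(t).$$

With $\alpha=Na$ and $\gamma=Nb$, the bias of the simple rounding, multiplied by $N$, is

$$\Lambda(\gamma,N-\alpha)+\Lambda(\alpha,N-\gamma). \tag{12}$$

If $\gamma\le1$, then $g(\alpha)+g(\gamma)\le\sqrt{2(\alpha+\gamma)}-(\alpha+\gamma)\le\sqrt2-1$, since $\alpha+\gamma>1$. So (12) is at most $(\sqrt2-1)\sqrt N+0.04<0.443\sqrt N$.

If $\gamma>1$, both arguments of the first term exceed $1$, and this term is at most $0.04\sqrt N$. The second term is at most $0.27\sqrt N$ when $N-\gamma\ge1$. Otherwise both its arguments are below $1$, and it has the form $\sqrt y-y\le\frac14$. In every case (12) is less than $N\beta$. ∎

*Remark 2.* We have not decided whether $B_N(-\rho)=\beta$ holds for all $N$ when $n\ge3$.

Now fix a prior $\pi$ with positive coordinates, and let

$$f(s)=\sum_i\pi_is_i\log\frac{s_i}{\sum_j\pi_js_j}. \tag{13}$$

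Then $D_f(P)$ is the mutual information between an index $\Theta$ with distribution $\pi$ and an observation from $P_\Theta$.

THEOREM 5. *Let $f$ be given by (13) and put $L=\log(eN)$. There is an absolute constant $C$ such that, for every $P$ and with $I=D_f(P)$,*

$$b_N(f,P)\le\log(1+I/L)+C. \tag{14}$$

*If the prior is uniform, then*

$$\log\Big(1+\frac{\log n}L\Big)-\log10\le B_N(f)\le\log\Big(1+\frac{\log n}L\Big)+C. \tag{15}$$

PROOF. We use the Poisson representation of [10], and, as in [9], points beyond the first. The gain comes from weighting the $j$th point roughly by $1/j$.

Put $j(t)=\lfloor N^{t/(2N)}\rfloor$, and let $J=j(t)$ with $t$ uniform on $\{1,\dots,N\}$. Then $J\le\sqrt N$. For $N\ge2$ and $j\le\sqrt N$,

$$\Pr(J=j)\le\frac1N+\frac2{j\log N}\le\frac{C_0}{jL},$$

with an absolute constant $C_0\ge1$. The final bound holds for $N=1$ as well. Hence the entropy of $J$ satisfies

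$$H(J)\ge E\log J+\log(L/C_0). \tag{16}$$

Take $\mu=\sum\pi_iP_i$ as the dominating measure. Let $Z=\{(\eta_k,T_k)\}$, $T_1<T_2<\cdots$, be a Poisson process whose intensity is the product of $\mu$ and Lebesgue measure on $(0,\infty)$. For each $i$, the points $(\eta_k,T_k/p_i(\eta_k))$ with $p_i(\eta_k)>0$ form a Poisson process of the same kind, with $P_i$ in place of $\mu$. Let $K_i(j)$ be the index of its point with the $j$th smallest second coordinate. The first coordinate of that point has distribution $P_i$ and is independent of the second, which has mean $j$. In particular, $\xi_{it}=\eta_{K_i(j(t))}$ is a coupled sample.

Given that this point is $(y,\gamma)$, its original time is $\gamma p_i(y)$. The points of $Z$ with $T_k>\gamma p_i(\eta_k)$ still form a Poisson process with the original intensity on that region. On average, at most $\gamma p_i(y)$ of them precede it. Exactly $j$ points of $Z$ lie outside the region. Hence

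$$E\big[K_i(j)\mid\eta_{K_i(j)}=y\big]\le j\,(1+p_i(y)).$$

Let $\Theta,J,Z$ be independent, and put $K=K_\Theta(J)$ and $Y=\eta_K$. We have $E\log p_\Theta(Y)=I$ and $E[1/p_\Theta(Y)]\le1$. Jensen's inequality gives

$$E\log K\le E\log J+I+\log2\le I+L. \tag{17}$$

Compare the distribution of $K$ with the one proportional to $k^{-1-1/(I+L)}$, whose normalizing sum is at most $1+I+L$. This yields

$$H(K)\le E\log K+1+\log(1+I+L). \tag{18}$$

Since $j\mapsto K_i(j)$ is injective,

$$E\,D_f(\hat P)=I(\Theta;Y\mid Z)\le I(\Theta;K\mid Z)\le H(K)-H(J).$$

Now (16)–(18) give (14). The upper bound in (15) follows because $I\le\log n$.

For the lower bound we use likelihoods spread over many scales, as in [5] and [10]. Let $H_n=\sum_{k\le n}1/k$, and let $u_1,\dots,u_n$ be the cyclic shifts of the probability vector $(1/(kH_n))_{k\le n}$. The bias of a rounding equals

$$E\sum_x\frac{|V_x|}n\,\mathrm{KL}\Big(\frac{V_x}{|V_x|}\,\Big\|\,u_x\Big),$$

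where KL is the Kullback–Leibler divergence and the weights $|V_x|/n$ sum to $1$.

Let $v=V_x/|V_x|$, and let $a$ be its largest coordinate. Its nonzero coordinates are at least $a/N$, so there are at most $N/a$ of them. By rearrangement and the Cauchy–Schwarz inequality,

$$\sqrt{H_n}\sum_i\sqrt{v_iu_{xi}}\le\sum_{k\le1/a}\sqrt{\frac ak}+\Big(\sum_{1/a<k\le N/a}\frac1k\Big)^{1/2}\le2+\sqrt L\le3\sqrt L .$$

Therefore $\mathrm{KL}(v\|u_x)\ge-2\log\sum_i\sqrt{v_iu_{xi}}\ge\log(H_n/(9L))$. Also $\mathrm{KL}\ge0$ and $H_n\ge\log n$. The inequality $\max(1,y/9)\ge(1+y)/10$ completes the proof. ∎

## 5. Characterization of the unbiased sample sizes

DEFINITION 3. A nonzero $r\in S_n$ is a *corner* of $f$ if the relations $r=s+t$ and $f(r)=f(s)+f(t)$, with $s,t\in S_n$, force $s$ and $t$ to be multiples of $r$. A *frame* is a linearly independent set of corners with sum $\mathbf 1$. The *index* $N(f)$ is the least common denominator of all coordinates of all frames. If there is no common denominator, $N(f)=\infty$.

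Positive multiples of corners are corners, and so are the unit vectors.

LEMMA 1. *Every $s\in S_n$ is a finite sum of corners $r_j$ with $f(s)=\sum f(r_j)$.*

PROOF. The epigraph of $f$ is a closed convex cone containing no line. It is therefore generated by its extreme rays [16, Section 18]. Such a ray is spanned by $(0,1)$, or by $(r,f(r))$ with $r$ a corner. So $s=\sum r_j$ and $f(s)=\sum f(r_j)+y$ with $y\ge0$. Subadditivity gives $y=0$. ∎

THEOREM 6. *$B_N(f)=0$ if and only if $N(f)$ is finite and divides $N$. In that case every $P$ has a coupled sample of size $N$ with $E\,D_f(\hat P)=D_f(P)$. The index is finite if and only if the corners lie on finitely many rays, each spanned by an integer vector.*

PROOF. We begin with the last assertion. Finitely many rational rays give finitely many frames, all rational. Conversely, a corner $r$ with $\max r_i=1$ forms a frame together with the nonzero vectors among the $(1-r_i)e_i$. If the index is finite, $N(f)r$ is therefore an integer vector, which leaves finitely many choices for $r$.

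Suppose that $B_N(f)=0$. Let $u$ be a frame and $V$ a rounding of it with zero bias. By Jensen's inequality, $Ef(V_x)=f(u_x)$ for every $x$. If $V_x$ takes the value $v$ with probability $\alpha>0$, then

$$f(u_x)\le f(\alpha v)+f(u_x-\alpha v)\le Ef(V_x)=f(u_x).$$

Thus $v$ is a multiple of $u_x$. Since the vectors of the frame are independent and $\sum V_x=\sum u_x$, we get $V=u$. So every frame lies in $U_N$, that is, $N(f)$ divides $N$.

Suppose that $N(f)$ divides $N$, and let $u\in U$. Decompose $u_x=\sum_{j\in J_x}r_j$ by Lemma 1, with disjoint index sets $J_x$. For these $r_j$, the polytope (5) contains the vector with all coordinates $1$. Let $\zeta$ be a random vertex with this mean. The nonzero vectors $\zeta_jr_j$ form a frame, so $V_x=\sum_{j\in J_x}\zeta_jr_j$ defines a rounding of $u$. It satisfies $EF(V)\le\sum_jf(r_j)=F(u)$. By Theorem 1, $B_N(f)=0$.

In this case the epigraph of $f$ is finitely generated. The triangulation in the proof of Theorem 1 can then be chosen with $f$ affine on each cell. So (4) holds with $\varepsilon=0$, and the sample constructed there is unbiased. ∎

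In particular, $B_1(f)=0$ implies $B_N(f)=0$ for all $N$. For every other $f$ there is a limit to the speed of convergence.

THEOREM 7. *If $B_1(f)>0$, there is a $c>0$ such that $\max\{B_N(f),B_{N+1}(f)\}\ge cN^{-2}$ for all $N$. This order occurs: for $n=2$ and $f(s)=((s_1-s_2)^+)^2/s_1$ we have $B_N(f)=1/(4N^2)$.*

PROOF. We adapt the parabola argument known for Bernstein polynomials [4]. Choose $u^0$ with $F_1(u^0)>F(u^0)$. By linear programming duality there is an affine function $\ell$ with $\ell\le F$ on $U_1$ and $\ell(u^0)=F_1(u^0)$. For small $\varepsilon>0$ the function

$$G(u)=F(u)-\ell(u)+\varepsilon\sum_{x,i}u_{xi}(1-u_{xi})$$

is negative at $u^0$ and nonnegative on $U_1$. A minimum point $u^*$ of $G$ therefore has a coordinate $\alpha\in(0,1)$. For a rounding $V$ of $u^*$, the inequality $EG(V)\ge G(u^*)$ gives

$$EF(V)-F(u^*)\ge\varepsilon\sum_{x,i}\operatorname{Var}V_{xi}\ge\varepsilon N^{-2}\operatorname{dist}(N\alpha,\mathbb Z)^2 .$$

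The distances belonging to $N$ and $N+1$ add up to at least $\operatorname{dist}(\alpha,\mathbb Z)>0$. This proves the first assertion.

The example generates the divergence used by Marton [13]. We may take $u_1=(p,q)$ with $p\ge q$ and $p>0$, so that $F(u)=p(1-q/p)^2$. Let $Y$ have mean $q/p$ and take only the neighboring multiples of $1/N$ as values. Put $V_1=(1,Y)$ with probability $p$, and $V_1=0$ otherwise. The bias is $p\operatorname{Var}Y\le1/(4N^2)$. For $p=1$ and $q=1/(2N)$, every rounding has bias $\operatorname{Var}V_{12}\ge1/(4N^2)$. ∎

The probability of correct decision among $n$ equally likely hypotheses has $f(s)=\max_is_i/n$. By Corollary 1, its bias is at most $1/N$ for every $n$. Removing the bias altogether takes a very large sample.

THEOREM 8. *Let $N_n$ be the index of $f(s)=\max_is_i/n$. Then $N_2=1$, $N_3=2$, $N_4=6$, $N_5=60$, and*

$$\log N_n=n^{(1/2+o(1))n}\qquad(n\to\infty). \tag{19}$$

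For the proof, call an integer vector $y$ *$r$-definable* if its coordinates have greatest common divisor $1$ and it spans the kernel of a zero-one matrix with $r$ rows. Let $\nu(y)$ be the sum of the absolute values of its negative coordinates. Small zero-one systems realizing a prescribed integer were constructed, for another purpose, in [1].

LEMMA 2. *Let $y$ be $n$-definable, with at most $n+1$ coordinates, and let $D=\max|y_j|$. For each positive integer $q\le D$ there is an $(n+O(\log n))$-definable vector $y'$ such that $\nu(y')$ is a positive multiple of $q$. The implied constant is absolute.*

PROOF. At the cost of one more row, we may append to a definable vector the negative of the sum of any set of its coordinates. Two such steps append the sum itself, and in particular a copy of a coordinate.

Choose a multiple $Q$ of $q$ with $D/2<Q\le D$, and an integer vector $c$ with $(c,y)=Q$. There is also a real vector $c^*$ with $(c^*,y)=Q$ and all $|c_j^*|\le1$. The difference $c-c^*$ is orthogonal to $y$, so it is a real combination of the $n$ defining rows. Subtracting from $c$ the combination with the integer parts of these coefficients, we may assume that $|c_j|\le n+1$.

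Compute $\sum c_j^+y_j$ and $\sum c_j^-y_j$ by Horner's rule from the binary digits of the coefficients. Each stage copies the current value and then adds both copies to a sum of original coordinates. Taking the difference, we append $Q$ in $O(\log n)$ steps. All new coordinates have absolute value at most $(n+1)^2D$, so now $\nu=O(n^3Q)$.

From a coordinate $R>0$ we can append $-R,\,R,\,-2R,\,2R$ in four steps, which increases $\nu$ by $3R$. After $k=O(\log n)$ such doublings, starting from $Q$, we have coordinates $\pm R$ with $R=2^kQ$ and $\nu\le4R$.

Append five copies of $R$ by negating $-R$; this leaves $\nu$ unchanged. Finally, append the negative of the sum of these five copies and all the negative coordinates. The new coordinate is $\nu-5R<0$, so the new value of $\nu$ is $5R$. ∎

PROOF OF THEOREM 8. If $1_A=s+t$ and $\max s_i+\max t_i=1$, then $s$ is constant on $A$. So nonzero indicator vectors are corners. A vector $s$ with two different positive coordinates is not a corner, as one sees by splitting it into $\min(s,c)$ and $(s-c)^+$, where $c$ is its least positive coordinate.

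Frames therefore correspond to positive solutions of $Az=\mathbf 1$, where $A$ is a zero-one matrix with $n$ rows and independent columns. These are Shapley's minimal balanced collections [17]. The number $N_n$ is the least common multiple of the denominators of the vectors $z$. Repeating a row shows that $N_n$ divides $N_{n+1}$.

Let $D_n$ be the largest of these denominators. By Cramer's rule, each of them divides a nonzero minor of $A$. The largest zero-one determinants of orders $2,3,4,5$ are $1,2,3,5$. The complements of the singletons give the denominator $n-1$. For $n=5$, the sets $124,\,134,\,234,\,45,\,1235$ have the weights $(1,1,1,2,3)/5$. This gives the four stated values. The same divisors appear in the decomposition problem of Choi and West [6].

Hadamard's inequality gives $D_n\le n^{n/2}$. Since $N_n\le D_n!$, the upper bound in (19) follows.

For the lower bound we use a theorem of Alon and Vũ [2]. It states that the largest degree of a regular multi-hypergraph on $n$ vertices with no proper nonempty regular subhypergraph is $n^{(1/2+o(1))n}$. By Carathéodory's theorem, the multiplicity vector of such a hypergraph is a nonnegative combination of at most $2^n$ integer vectors $dz$, where $z$ comes from a frame and has denominator $d\le D_n$. No coefficient exceeds $1$, for otherwise $dz$ would be a proper regular subhypergraph. The degree is thus at most $2^nD_n$, and

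$$D_n=n^{(1/2+o(1))n}. \tag{20}$$

We claim that if $y$ is $r$-definable and $\nu=\nu(y)>0$, then $\nu$ divides $N_{r+1}$. Delete the zero coordinates of $y$ together with their columns, and add a zero row to the matrix. Replace each column $a_j$ with $y_j<0$ by $\mathbf 1-a_j$. The resulting matrix $A'$ satisfies $A'z=\mathbf 1$ for $z_j=|y_j|/\nu$, and $z$ has denominator $\nu$.

It remains to check that the columns of $A'$ are independent. Let $A'w=0$. The added row gives $\sum_{y_j<0}w_j=0$. Hence $(w_j\operatorname{sgn}y_j)_j$ lies in the original kernel, so $w$ is a multiple of $z$, and $w=0$. The claim follows.

Take a frame with denominator $D_n$. The vector $(D_nz,-D_n)$ spans the kernel of $[A\ \ \mathbf 1]$ and is $n$-definable. By Lemma 2 and the claim, every $q\le D_n$ divides $N_{n+\lceil C\log n\rceil}$, for an absolute constant $C$. By Chebyshev's estimate, $\log\operatorname{lcm}(1,\dots,D)\ge cD$ for $D\ge2$, with $c>0$. Together with (20), this gives the lower bound in (19). ∎
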